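# Exactly Unbiased Estimation of Node Labels from Multidimensional Walks with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed Unbiased Frontier Sampling (DUFS) estimates node label distributions by placing $N$ walkers uniformly at random and making $M$ coordinated moves. Murai et al. proved that their hybrid estimator is unbiased in the limit of infinite budget, after replacing the moves by independent edge samples. We remove both the limit and the replacement. When edges can be followed in both directions, we compute from an unmodified DUFS trace an estimate that is exactly unbiased for every graph and budget. Its mean absolute error is controlled, with a universal constant, by a quadratic form in the resolvent of the graph Laplacian. No assumption on connectivity, mixing or degrees is needed. On natural classes of sparse graphs, no adaptive crawler improves the worst-case error by more than a constant factor. We also remove the bias of the hybrid estimator itself at no first-order cost, and prove that its recursive variant converges, which had been left open. Networks with invisible in-edges are covered after a change to the move rule.

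## 1. Introduction

Much of what is known about large networks comes from crawling a small part of them. A typical goal is to find the fraction $\theta$ of nodes that carry some label, such as a degree or a group membership. Uniformly drawn nodes give an unbiased estimate of $\theta$, but they seldom include the few well-connected nodes. A random walk reaches those nodes quickly, but its samples are dependent and may all come from one region.

Frontier Sampling [Ribeiro and Towsley 2010] and its generalization DUFS [Murai et al. 2017] collect both kinds of sample. Murai et al. combine the $N$ starting nodes and the $M$ moves in a *hybrid estimator*. Their main theorem states that it is asymptotically unbiased when $N=\alpha B$, $M=(1-\alpha)B$ and the budget $B$ tends to infinity.

That theorem has two limitations. Its proof treats the moves as independent uniform edge samples. It also keeps the graph fixed as the budget grows, although one crawls because the graph is larger than the budget. The second limitation is a real one: Section 3.2 gives graphs on which the bias stays near $1/8$ at arbitrarily large budgets.

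In this work we analyze the actual DUFS process at a fixed budget. The central observation is that a DUFS trace and its time reversal have probabilities whose ratio the crawler can compute.

**Contributions.** We obtain the following results.

1. *Exact unbiasedness with an error bound.* Theorem 4.2 gives an estimator that is unbiased on every graph for all $N\ge2$ and $M\ge1$. Its mean absolute error is at most $38\sqrt{\mathcal R}$, where $\mathcal R$ is defined in (1) and never exceeds the variance of uniform node sampling. Rewinding the walkers once lowers the constant to $\sqrt2$.
2. *An unbiased hybrid estimator.* We give an exactly unbiased estimator that agrees with the hybrid estimator to first order. We also prove that the recursive hybrid estimator is unique and consistent.
3. *Optimality.* For given average degree, degeneracy and degree of the labeled nodes, our bound matches a lower bound for all adaptive crawlers.
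4. *Degree distributions.* We recover the query bound of Eden et al. [2018], and improve it by a polynomial factor on power law graphs of bounded degeneracy.

**Outline.** Section 2 fixes notation and Section 3 reviews DUFS. Section 4 presents the estimators. Section 5 applies the error bound and shows that it is optimal. Section 6 treats invisible in-edges. Sections 7 and 8 contain related work and conclusions. Longer proofs are in the appendices.

## 2. Terminology and Setting

Let $G=(V,E)$ be a finite simple undirected graph without isolated nodes. Given a jump weight $w\ge0$, put

$$A(u,v)=\mathbf 1\{uv\in E\}+\frac{w}{|V|},\qquad d(u)=\sum_vA(u,v)=\deg(u)+w .$$

Let $\bar d$ be the average of $d$ over $V$. For functions on $V$ define

$$\langle\phi,\phi'\rangle=\frac1{|V|}\sum_v\phi(v)\phi'(v),\qquad (L\phi)(u)=\sum_vA(u,v)\big(\phi(u)-\phi(v)\big).$$

The Laplacian $L$ is symmetric and positive semidefinite, and it annihilates constants.

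Fix a label with indicator function $f$. Let $\theta=\langle f,1\rangle$ and $\bar f=f-\theta$. Expand $\bar f=\sum_lc_le_l$ in orthonormal mean-zero eigenfunctions of $L$, with eigenvalues $\lambda_l$. Our error bounds are stated in terms of

$$\mathcal R=\Big\langle\bar f,\Big(N+\frac{M}{2\bar d}L\Big)^{-1}\bar f\Big\rangle=\sum_l\frac{c_l^2}{N+M\lambda_l/(2\bar d)}\le\frac{\theta(1-\theta)}N. \tag{1}$$

Thus the faster a component of the label varies along edges, the more the moves add to its effective sample size.

**Input scenarios.** Querying a node returns its labels and its neighbors. Until Section 6, the network is undirected or has visible in-edges, and $G$ is its undirected version. Every move is charged, including revisits, so $B=N+M$. None of our estimators uses $|V|$, $\bar d$ or $\mathcal R$.

## 3. Background

### 3.1 DUFS: a walk on tuples of nodes

A state $z=(z_1,\dots,z_N)\in V^N$ lists the positions of the walkers. Write

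$$D(z)=\sum_jd(z_j),\qquad \bar D=N\bar d,\qquad [\phi](z)=\frac1N\sum_j\phi(z_j).$$

DUFS draws $Z_0$ uniformly from $V^N$. From state $z$, it moves walker $j$ to node $v$ with probability $A(z_j,v)/D(z)$. This rule covers both edge steps and random jumps. Its transition operator $P$ satisfies

$$(I-P)[\phi]=[L\phi]/D. \tag{2}$$

Let $J_k$ be the walker moved at step $k$, and $v_k$ the node it reaches. The *trace* is $(Z_0,J_1,Z_1,\dots,J_M,Z_M)$. We abbreviate

$$D_k=D(Z_k),\qquad F_k=[f](Z_k),\qquad \bar F_k=F_k-\theta .$$

In particular, $F_0$ is the estimate given by uniform node sampling.

### 3.2 The hybrid estimator

Let $n_i$ and $m_i$ count the occurrences of label $i$ in $Z_0$ and in $v_1,\dots,v_M$. Let $\mu_i$ be the sum of $1/d(v_k)$ over the $m_i$ latter occurrences. When each node has one label, the recursive estimator of Murai et al. [2017, Section 4.2.2] solves

$$\theta_i^\star=\frac{n_i+m_i}{N+Ma_i/x},\qquad a_i=\frac{m_i}{\mu_i},\qquad x=\sum_s\theta_s^\star a_s. \tag{3}$$

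They leave open whether the solution is unique and whether it converges. Their theorem concerns the variant with $x$ replaced by $M/\sum_s\mu_s$. If $i$ is our fixed label, this variant can be written as

$$\hat\theta=(1-\hat\beta)F_0+\hat\beta\,\theta^E,\qquad \theta^E=\frac{\sum_kf(v_k)/d(v_k)}{\sum_k1/d(v_k)},\qquad \hat\beta=\frac{m_i}{N\theta^E+m_i}, \tag{4}$$

with $\hat\beta=0$ when $m_i=0$.

The bias of $\hat\theta$ does not vanish uniformly over graphs. Take $w=0$ and $N=M=B/2$. Let $G$ consist of two cliques on $B^2$ nodes each and $B^2$ isolated edges. Label all nodes except those of one clique, so that $\theta=3/4$. With probability tending to one, every move takes place in a clique, and then $\hat\theta=(n_i+m_i)/B$. Since $n_i/N\to3/4$ and $m_i/M\to1/2$ in probability, $\mathbb E\hat\theta\to5/8$.

## 4. Removing the Bias: Estimators Valid at Every Budget

Section 4.1 describes the symmetry behind all our estimators. Section 4.2 contains the main theorem. Section 4.3 corrects the hybrid estimator, and Section 4.4 modifies the sampler to obtain a smaller constant.

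### 4.1 Time reversal

Let $\mathbb E$ denote expectation under DUFS. Let $Q$ be the law of the trace when $Z_0$ is instead drawn from $\pi(z)=D(z)/(|V|^N\bar D)$. For any function $X$ of the trace,

$$\mathbb E[X]=\bar D\,\mathbb E_Q[X/D_0]. \tag{5}$$

**Lemma 4.1.**

(a) *Under $Q$ the trace is stationary, and each segment has the same law as its reversal.*

(b) *If a function $X$ of the first $k$ steps changes sign when they are reversed, then $\mathbb E[D_0X]=0$.*

(c) *Under $Q$, given $Z_k=z$ and the later trace, $J_k=j$ with probability $d(z_j)/D(z)$.*

*Proof.* An initial segment $(z^0,j_1,z^1,\dots,j_k,z^k)$ has $Q$-probability

$$\frac1{|V|^N\bar D}\cdot\frac{\prod_{s=1}^kA(z^{s-1}_{j_s},z^s_{j_s})}{\prod_{s=1}^{k-1}D(z^s)} .$$

Since $A$ is symmetric, reversal leaves this unchanged. The case $k=1$ is detailed balance for $\pi$, so (a) follows. Part (b) follows from (a) and (5). For (c), reverse the whole trace and apply the move rule at state $Z_k$. ∎

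### 4.2 Node label distribution: an unbiased estimator with a uniform error bound

By Lemma 4.1(a) and (5), each $(D_0/D_k)F_k$ has mean $\theta$. However, the factor $D_0/D_k$ makes it noisy. We cancel this noise with a rough *pilot* estimate of $\theta$, arranged so that the correction changes sign under reversal.

Attach to each state $Z_k$ an independent exponential variable $\xi_k$ of mean one. These variables stay with their states under reversal, so Lemma 4.1 still applies. Split the walkers into two fixed groups, of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$.

**The pilot.** Consider the first $k\ge1$ steps. Let $k^*\le k$ be the first step at which some group makes its $\lceil k/2\rceil$-th move. Let $F_s^*$ be the fraction of the *other* group that occupies labeled nodes in state $Z_s$. Define

$$T_k^{\to}=\frac{\sum_{s<k^*}(\xi_s/D_s)F_s^*}{\sum_{s<k^*}\xi_s/D_s}\in[0,1].$$

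One group thus decides when to stop, and the other supplies the observations. Let $T_k^{\leftarrow}$ be the same statistic computed from the first $k$ steps in reverse order. Put $T_k=T_k^{\to}$ if $D_0\le D_k$, and $T_k=T_k^{\leftarrow}$ otherwise.

**The estimator.** We estimate $\theta$ by

$$\tilde\theta=\frac1{M+1}\left(F_0+\sum_{k=1}^M\left[\frac{D_0}{D_k}F_k+\Big(1-\frac{D_0}{D_k}\Big)T_k\right]\right). \tag{6}$$

It can be computed from prefix sums in $O(N+M)$ time. If the labels partition $V$, their estimates sum to one, although a single estimate may fall outside $[0,1]$.

**Theorem 4.2.** *For every graph, label and jump weight, and for all $N\ge2$ and $M\ge1$:*

(i) $\mathbb E\tilde\theta=\theta$;

(ii) $\mathbb E|\tilde\theta-\theta|\le38\sqrt{\mathcal R}$.

*Moreover, fix the graph, the jump weight and a label with $0<\theta<1$. Let $N=\alpha B$ and $M=(1-\alpha)B$, with $0<\alpha<1$. Then*

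(iii) *as $B\to\infty$, the ratio $\operatorname{Var}(\tilde\theta)/\mathcal R$ converges to a limit in $[1,5/4]$.*

Part (iii) shows that $\mathcal R$ describes the error on each individual graph. The proof of (ii) uses two lemmas, both proved in Appendix A. Put

$$W=\frac1{M+1}\sum_{k=0}^M\frac{\bar F_k}{D_k}.$$

**Lemma 4.3.** *For all $N,M\ge1$, we have $\bar D\,\mathbb E_Q|W|\le\sqrt{2\mathcal R}$.*

**Lemma 4.4.** *For $N\ge2$ and $1\le k\le M$, we have $\mathbb E|T_k^{\to}-\theta|\le4\sqrt{5M\mathcal R/k}$.*

*Proof of Theorem 4.2.* By (5) and stationarity,

$$\mathbb E[D_0F_k/D_k]=\bar D\,\mathbb E_Q[F_k/D_k]=\bar D\,\mathbb E_Q[F_0/D_0]=\theta .$$

When $D_0\ne D_k$, the pilot $T_k$ reads the segment from the end with smaller $D$, so reversal does not change it. Hence $(1/D_0-1/D_k)T_k$ changes sign under reversal. By Lemma 4.1(b), the second term in each bracket of (6) has mean zero. This proves (i).

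For (ii), write

$$\tilde\theta-\theta=D_0W+\frac1{M+1}\sum_{k=1}^M\Big(1-\frac{D_0}{D_k}\Big)(T_k-\theta). \tag{7}$$

By (5) and Lemma 4.3, $\mathbb E|D_0W|\le\sqrt{2\mathcal R}$. Reversal exchanges the events $D_0<D_k$ and $D_0>D_k$. Therefore

$$\mathbb E\Big|\Big(1-\frac{D_0}{D_k}\Big)(T_k-\theta)\Big|=2\bar D\,\mathbb E_Q\Big[\Big(\frac1{D_0}-\frac1{D_k}\Big)_{+}|T_k^{\to}-\theta|\Big]\le2\,\mathbb E|T_k^{\to}-\theta|.$$

Now apply Lemma 4.4 and $\sum_{k\le M}k^{-1/2}\le2\sqrt M$. This gives

$$\mathbb E|\tilde\theta-\theta|\le(\sqrt2+16\sqrt5)\sqrt{\mathcal R}\le38\sqrt{\mathcal R}.$$

Part (iii) is proved in Appendix B. ∎

### 4.3 Node label distribution: correcting the hybrid estimator

On some graphs $\hat\theta$ has smaller asymptotic variance than $\tilde\theta$. We now show that its bias can be removed without changing its first-order behavior.

Let $\delta_k$ be the average of $d$ over the walkers that occupy labeled nodes in $Z_k$, with $\delta_k=0$ if there are none. Define

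$$\beta_k=\frac{M\delta_k}{D_k+M\delta_k},\qquad \psi_k=\frac{f(v_k)-F_k}{d(v_k)},$$

$$\hat\theta^{u}=F_0+\frac1M\sum_{k=1}^M\left[\frac{D_0(\beta_0+\beta_k)}{D_0+D_k}(F_k-F_0)+\frac{D_0}N\beta_k\psi_k\right]. \tag{8}$$

**Theorem 4.5.**

(i) *For every graph and all $N,M\ge1$, we have $\mathbb E\hat\theta^u=\theta$.*

(ii) *In the limit of Theorem 4.2(iii), $\sqrt B(\hat\theta^u-\hat\theta)\to0$ in probability, and $\mathbb E\hat\theta\to\theta$.*

(iii) *Suppose each node has exactly one label and every label occurs. Whenever all $m_i>0$, system (3) has exactly one positive solution, and it is a probability vector. In the same limit, this solution converges in probability to the label distribution.*

*Proof.* The first term in each bracket of (8) is $D_0$ times a function that changes sign under reversal, so it has mean zero. By Lemma 4.1(c),

$$\mathbb E_Q[\psi_k\mid Z_k=z]=\sum_j\frac{d(z_j)}{D(z)}\cdot\frac{f(z_j)-[f](z)}{d(z_j)}=0 .$$

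Since $\beta_k$ is a function of $Z_k$, (5) gives $\mathbb E[D_0\beta_k\psi_k]=0$. This proves (i). Parts (ii) and (iii) are proved in Appendix B. ∎

Part (ii) includes the conclusion of the theorem of Murai et al., now for the actual process. Part (iii) answers their question. Since $\theta^\star$ is bounded, it is also asymptotically unbiased.

### 4.4 Rewinding the walkers once

A small change to the sampler makes the pilot unnecessary. Draw $K$ uniformly from $\{0,\dots,M\}$ and make $K$ moves. Return the walkers to their initial nodes, which requires no query, and make $M-K$ further moves. Reverse the first run and append the second. This gives a trace $Z_0,\dots,Z_M$ in which the initial state is $Z_K$. Define

$$\check\theta=\frac{\sum_{k=0}^MF_k/D_k}{\sum_{k=0}^M1/D_k}\in[0,1].$$

**Theorem 4.6.** *For all $N,M\ge1$, the estimator $\check\theta$ is unbiased and $\mathbb E|\check\theta-\theta|\le\sqrt{2\mathcal R}$. Under every convex loss, it is at least as accurate as the average of $N$ uniform node samples.*

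*Proof.* Under $Q$, given $Z_k$, the reversed past and the future are independent DUFS runs. So the probability that $K=k$ and the trace is $\omega$ equals

$$\frac{\bar D\,Q(\omega)}{(M+1)D_k(\omega)}.$$

Given the trace, $K=k$ therefore has probability proportional to $1/D_k$. Hence $\check\theta=\mathbb E[F_K\mid\text{trace}]$, where $F_K$ is an average of $N$ uniform node samples. This gives unbiasedness and, by Jensen's inequality, the last claim.

Summing the displayed probability over $k$ cancels the denominator of $\check\theta$. Thus $\mathbb E|\check\theta-\theta|=\bar D\,\mathbb E_Q|W|$, and Lemma 4.3 applies. ∎

## 5. Results on Label and Degree Distributions

Throughout this section $w=0$. Let $a$ be an integer such that the edges of $G$ can be oriented with all out-degrees at most $a$. The degeneracy and the arboricity of $G$ are both valid choices.

### 5.1 Relationship between error and degree

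**Proposition 5.1.** *Suppose there are $s\ge1$ labeled nodes, each of degree at least $\kappa\ge1$. Then*

$$\mathcal R\le\frac{4\theta}{N+\kappa\min(N/a,\,M/\bar d)}\qquad\text{and}\qquad\frac{\mathcal R}{\theta^2}\le\frac{|V|}{N\max(\kappa,s)}+\frac{8|E|}{M\kappa s}.$$

*Proof.* Let $H=N+\frac M{2\bar d}L$. Constants are eigenfunctions of $H$, so $\mathcal R\le\langle f,H^{-1}f\rangle$.

For an edge oriented from $u$ to $v$,

$$\phi(u)^2+\phi(v)^2\le3\phi(u)^2+2(\phi(u)-\phi(v))^2 .$$

Summing over edges gives $\operatorname{diag}(\deg)\preceq3a+2L$. With $t=\min(N/a,M/\bar d)$, it follows that $N+t\operatorname{diag}(\deg)\preceq4H$. Inverting proves the first bound.

For the second bound, pair each labeled node $v$ with $\kappa$ of its neighbors $u$, and write $\phi(v)=\phi(u)+(\phi(v)-\phi(u))$. There are $\kappa s$ pairs. Each node occurs as $u$ at most $s$ times, and each edge occurs at most twice. By Cauchy–Schwarz,

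$$\frac{|\langle f,\phi\rangle|}\theta\le\sqrt{\frac{|V|}\kappa\langle\phi,\phi\rangle}+\sqrt{\frac{2|V|}{\kappa s}\langle\phi,L\phi\rangle}\le\sqrt{\frac{|V|}{N\kappa}+\frac{8|E|}{M\kappa s}}\;\sqrt{\langle\phi,H\phi\rangle}.$$

Taking $\phi=H^{-1}f$ gives the claim when $\kappa\ge s$. When $\kappa<s$, use $\mathcal R/\theta^2\le|V|/(Ns)$, which follows from (1). ∎

Let $s_\kappa$ be the number of nodes of degree at least $\kappa$. Following Eden et al. [2018], let $h$ be the largest $\kappa$ with $s_\kappa\ge\kappa$, and let $z^2=\min\{\kappa s_\kappa:s_\kappa>0\}$.

**Corollary 5.2.** *For $0<\varepsilon<1$, a budget of*

$$O\!\left(\frac{\log|V|}{\varepsilon^2}\left[\min\Big(\frac{|V|}h,\frac{a|V|}{z^2}\Big)+\frac{|E|}{z^2}\right]\right)$$

*suffices to estimate all the fractions $s_\kappa/|V|$ within a factor $1\pm\varepsilon$, with high probability.*

*Proof.* Label the nodes of degree at least $\kappa$. If $s_\kappa=0$, the estimate is zero. Otherwise $\max(\kappa,s_\kappa)\ge h$, and Proposition 5.1 gives

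$$\frac{\mathcal R}{\theta^2}\le\frac1N\min\Big(\frac{|V|}h,\frac{4a|V|}{z^2}\Big)+\frac{8|E|}{Mz^2}.$$

Take $N=M$ large enough that this is at most $(\varepsilon/152)^2$. By Theorem 4.2(ii) and Markov's inequality, one run succeeds for a given $\kappa$ with probability at least $3/4$. The median of $O(\log|V|)$ runs succeeds for all $\kappa$ with high probability. ∎

The SADDLES algorithm of Eden et al. [2018] uses $\tilde O(|V|/h+|E|/z^2)$ queries. They show that $h=\Omega(|V|^{1/\gamma})$ and $z^2=\Omega(|V|^{1/(\gamma-1)})$ when the degree distribution is bounded below by a power law of exponent $\gamma>2$. If $a$ is also bounded, Corollary 5.2 lowers their bound from $\tilde O(|V|^{1-1/\gamma})$ to $\tilde O(|V|^{1-1/(\gamma-1)})$. For $\gamma=3$, the exponent drops from $2/3$ to $1/2$.

### 5.2 Comparison with arbitrary crawlers and practical guidelines

A *crawler* makes at most $N$ queries to uniformly drawn nodes, and at most $M$ queries to nodes named in earlier answers. It may choose its queries adaptively, and its estimate may be biased.

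Take integers $\kappa\ge1$ and $a\ge d_0\ge2$, and a number $0<p\le1/4$ with $p\kappa\le d_0/4$. Let $\mathcal G$ be the class of labeled graphs, of any size, such that:

- the average degree is at most $d_0$;
- some orientation has all out-degrees at most $a$;
- $\theta\le p$, and every labeled node has degree at least $\kappa$.

**Theorem 5.3.** *Let $N\ge2$, $M\ge1$ and $\Lambda=N+\kappa\min(N/a,M/d_0)$. Every crawler has mean absolute error at least $\frac1{25}\min(p,\sqrt{p/\Lambda})$ on some graph in $\mathcal G$. On every graph in $\mathcal G$,*

$$\mathbb E|\tilde\theta-\theta|\le76\sqrt{p/\Lambda},\qquad\mathbb E|\check\theta-\theta|\le\sqrt8\,\min\big(p,\sqrt{p/\Lambda}\big).$$

The upper bounds follow from Proposition 5.1 and Theorems 4.2 and 4.6. For the second we also use $\mathbb E|\check\theta-\theta|\le2\theta$, which holds because $\check\theta$ is nonnegative and unbiased. The lower bound is proved in Appendix C.

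Thus $\check\theta$ is minimax optimal up to a constant in all these classes at once. So is $\tilde\theta$ whenever $p\Lambda\ge1$, that is, whenever a small relative error is possible.

This suggests a rule for the DUFS parameters. If a uniform query costs $c$ and the total budget is $B$, any crawler has $N\le B/c$ and $M\le B$. Spending half of the budget on each kind of query loses only a factor two in $\Lambda$, apart from rounding. So $c$ moves per walker and $w=0$ are optimal up to a constant on these classes.

## 6. Discussion: Networks with Invisible In-edges

When in-edges are invisible, DUFS builds an undirected graph as it runs. The transition rule then depends on the history, and Lemma 4.1 does not apply. We make no finite-budget claim for that rule.

A different rule restores the symmetry. The selected walker jumps with probability $w/(w+\text{out-degree})$. Otherwise it queries a uniformly chosen out-neighbor, and moves there only if that node links back. Staying put counts as a step.

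This corresponds to a matrix $A$ with weight one on reciprocated pairs, the number of unreciprocated out-edges on the diagonal, and $w/|V|$ added to every entry. The matrix is symmetric. Its row sums are $d(v)=\text{out-degree}(v)+w$, which are observable, and positive if $w>0$.

The proofs of the results in Section 4 use no other property of $A$. Theorems 4.2, 4.5 and 4.6 therefore hold on every directed network under this rule, with $L$ built from the reciprocated edges and the jumps. Some restriction on the useful edges is unavoidable. A labeled node without in-edges can only be found by a uniform query, however large its out-degree.

## 7. Related Work

**Estimation from multiple walkers.** The closest work is Murai et al. [2017], whose sampler and hybrid estimator we use. The views of Frontier Sampling as one walk on $V^N$ and as independent walkers in continuous time are due to Ribeiro and Towsley [2010]. Treating jumps as weighted edges follows Avrachenkov et al. [2010]. For independent samples, (3) is related to the biased sampling model of Vardi [1985] and Gill et al. [1988]. Our proof of Theorem 4.5(iii) uses the monotonicity argument familiar from that model.

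**Exact removal of bias.** Avrachenkov et al. [2016] obtain unbiased estimates from random walk tours. Glynn and Rhee [2014] and Jacob et al. [2020] use coupled chains. These methods run for a random time, whereas ours stop after exactly $M$ moves.

Unbiased ratio estimators for finite populations go back to Lahiri [1951], Hartley and Ross [1954] and Mickey [1959], and (6) is a Markov chain analogue of such corrections. The factor $D_0/(D_0+D_k)$ in (8) is the acceptance ratio of Barker [1965]. Placing the initial state at a random position of a trajectory, as in Section 4.4, is a device of Besag and Clifford [1989], also used by Neal [2005]. The resolvent decomposition in Appendix A follows Kipnis and Varadhan [1986].

**Sublinear estimation of degree distributions.** Besides SADDLES, Bishnu et al. [2025] estimate the cumulative degree distribution with $\tilde O(|E|/h)$ queries, using uniform edge samples. They show that this is optimal in terms of $|E|$ and $h$. Corollary 5.2 needs no edge samples, and it can be smaller because it also depends on $a$ and $z$. Eden et al. [2017] used degeneracy to speed up the estimation of degree moments. Inequalities between the degree and the Laplacian of a sparse graph, like the one in Proposition 5.1, appear in Bonnefont et al. [2015].

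## 8. Conclusion

We replaced an asymptotic guarantee for an idealized version of DUFS by exact unbiasedness for the actual process at every budget. The estimator $\tilde\theta$ comes with an error bound that holds on every graph and is optimal up to a constant on the classes of Section 5.2. The estimator $\hat\theta^u$ keeps the first-order behavior of the hybrid estimator.

Our finite-budget bounds concern absolute error, and we determine the variance only in the large-budget limit. Sharp constants, and finite-budget guarantees for the original rule with invisible in-edges, remain open.

## Appendix A. Error Bounds at a Fixed Budget

*Proof of Lemma 4.3.* Let $\tau=M/(2\bar D)$ and $g=(1+\tau L)^{-1}\bar f$. Then $g$ has mean zero, and

$$N\mathcal R=\langle g,g\rangle+\tau\langle g,Lg\rangle .$$

Since $\bar f=g+\tau Lg$, equation (2) gives $W=W_1+\tau W_2$, where

$$W_1=\frac1{M+1}\sum_{k=0}^M\frac{[g](Z_k)}{D_k},\qquad W_2=\frac1{M+1}\sum_{k=0}^M\big((I-P)[g]\big)(Z_k).$$

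By stationarity and (5),

$$\bar D\,\mathbb E_Q|W_1|\le\mathbb E\big|[g](Z_0)\big|\le\sqrt{\langle g,g\rangle/N}.$$

The operator $P$ is self-adjoint on $L^2(\pi)$. For each of its eigenvalues $\rho\in[-1,1]$,

$$(1-\rho)^2\sum_{j,k=0}^M\rho^{|j-k|}=(M+1)(1-\rho^2)-2\rho(1-\rho^{M+1})\le2(M+1)(1-\rho).$$

The inequality is equivalent to $-2\rho(1-\rho^{M+1})\le(M+1)(1-\rho)^2$. This is clear for $\rho\ge0$. For $\rho<0$, the left side is at most $4|\rho|\le(1-\rho)^2$.

Expanding $[g]$ in eigenfunctions of $P$ and then using (2), we obtain

$$\mathbb E_QW_2^2\le\frac2{M+1}\,\mathbb E_\pi\big[[g]\,(I-P)[g]\big]=\frac{2\langle g,Lg\rangle}{(M+1)\bar DN}.$$

Since $2\bar D\tau=M$, it follows that $\bar D\tau\,\mathbb E_Q|W_2|\le\sqrt{\tau\langle g,Lg\rangle/N}$. Add the two bounds and use $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$. ∎

The next proof uses the function

$$\Gamma(x)=\int_0^1\!\!\int_0^1e^{-x|s-s'|}\,ds\,ds'=\frac{2(x-1+e^{-x})}{x^2},\qquad\Gamma(0)=1 .$$

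For $x\ge0$ it satisfies

$$1\le(1+x/2)\,\Gamma(x)\le5/4. \tag{9}$$

The lower bound is equivalent to $\tanh(x/2)\le x/2$. For the upper bound, $e^{-x}\le(1+x+x^2/2)^{-1}$ gives $(1+x/2)\Gamma(x)\le1+x/(2+2x+x^2)\le5/4$.

*Proof of Lemma 4.4.* Run $N$ independent walkers in continuous time, started uniformly, with rate $A(u,v)$ of moving from $u$ to $v$. Moves with $u=v$ are counted too. The successive states and movers form a DUFS trace. The holding times are $\xi_s/D_s$, where the $\xi_s$ are standard exponential variables, independent of each other and of the trace. Since $A$ is symmetric, each walker is stationary, with semigroup $e^{-tL}$.

Let $\{g,g'\}=\{1,2\}$ index the two groups. Let $U_{g'}(t)$ be the average of $\bar f$ over the walkers of group $g'$ and the time interval $[0,t]$. By (9),

$$\mathbb E\,U_{g'}(t)^2=\frac1{N_{g'}}\sum_lc_l^2\,\Gamma(\lambda_lt)\le\varphi(t):=\frac54\sum_l\frac{c_l^2}{N_{g'}(1+\lambda_lt/2)} .$$

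Put $r=\lceil k/2\rceil$, and let $\sigma_g$ be the time of the $r$-th move of group $g$. By construction, $T_k^{\to}-\theta=U_{g'}(\sigma_g)$ for the group $g$ with the smaller $\sigma_g$. Hence

$$|T_k^{\to}-\theta|\le|U_2(\sigma_1)|+|U_1(\sigma_2)| .$$

The groups are independent, so $\mathbb E|U_{g'}(\sigma_g)|\le\mathbb E\sqrt{\varphi(\sigma_g)}$.

Group $g$ makes $N_g\bar dt$ moves in expectation by time $t$. By Markov's inequality, $\Pr(\sigma_g\le t)\le N_g\bar dt/r$. Since $\varphi$ is nonincreasing,

$$\mathbb E\sqrt{\varphi(\sigma_g)}\le\int_0^1\sqrt{\varphi\Big(\frac{ur}{N_g\bar d}\Big)}\,du .$$

We have $N_{g'}\ge N/3$, $N_{g'}/N_g\ge1/2$ and $r\ge k/2$. So for $0<u\le1$,

$$N_{g'}\Big(1+\frac{\lambda_lur}{2N_g\bar d}\Big)\ge\frac N3+\frac{uk}4\cdot\frac{\lambda_l}{2\bar d}\ge\frac{uk}{4M}\Big(N+\frac{M\lambda_l}{2\bar d}\Big).$$

The integrand is therefore at most $\sqrt{5M\mathcal R/(uk)}$. Integrating and adding the two groups proves the lemma. ∎

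## Appendix B. The Large-Budget Limit

Here the graph is fixed, and implied constants may depend on $G$, $w$ and $\alpha$. The ratio $D/\bar D$ is bounded above and below by positive constants. Hence the DUFS law and $Q$ have bounded densities with respect to each other, and $\pi$ has bounded density with respect to the uniform law.

It follows that, for fixed $\phi$, the variable $[\phi](Z_k)-\langle\phi,1\rangle$ is $O(N^{-1/2})$ in $L^4$. This holds under both laws, uniformly in $k$. The same is then true of $\bar F_k$, $\bar D/D_k-1$ and $D_0/D_k-1$. Put $Y=\frac1M\sum_{k=1}^M\bar F_k$.

*Proof of Theorem 4.2(iii).* We have $|T_k-\theta|\le1$ and $M\mathcal R=O(1)$. Lemma 4.4 and reversal under $Q$ therefore give $\mathbb E|T_k-\theta|^4=O(k^{-1/2})$. By Hölder's inequality, the last term of (7) is $o(N^{-1/2})$ in $L^2$, and $D_0W=Y+O(1/N)$ in $L^2$. By (5),

$$\mathbb EY^2=\mathbb E_QY^2+O(N^{-3/2}).$$

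By (2), in $L^2(\pi)$,

$$P[e_l]=(1-\lambda_l/D)[e_l]=(1-\lambda_l/\bar D)[e_l]+O(N^{-2}).$$

Since $P$ is a contraction, iterating gives $P^k[e_l]=(1-\lambda_l/\bar D)^k[e_l]+O(1/N)$ for $k\le M$. Also, $\mathbb E_\pi\big[[\bar f][e_l]\big]=c_l/N+O(N^{-3/2})$. So, uniformly in $k\le M$,

$$\mathbb E_Q[\bar F_0\bar F_k]=\frac1N\sum_lc_l^2(1-\lambda_l/\bar D)^k+O(N^{-3/2}).$$

Let $t=M/\bar D=(1-\alpha)/(\alpha\bar d)$. Summing these covariances gives a Riemann sum, and

$$N\operatorname{Var}(\tilde\theta)\to\sum_lc_l^2\,\Gamma(\lambda_lt).$$

Since $N\mathcal R=\sum_lc_l^2/(1+\lambda_lt/2)$, the claim follows from (9). ∎

*Proof of Theorem 4.5(ii).* Let $X_k$ be a function of $(J_k,Z_k)$ with $\mathbb E_Q[X_k\mid Z_k]=0$. By Lemma 4.1(c), the $X_k$ are orthogonal under $Q$. Hence, in $L^2(Q)$,

$$\Big\|\frac1M\sum_kX_k\Big\|_2\le M^{-1/2}\max_k\|X_k\|_2. \tag{10}$$

Taking $X_k=\phi(v_k)-N[d\phi](Z_k)/D_k$ shows that, for each fixed $\phi$,

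$$\frac1M\sum_k\phi(v_k)\to\frac{\langle d,\phi\rangle}{\bar d}\quad\text{in probability}. \tag{11}$$

Let $\delta=\langle d,f\rangle/\theta$ and $\beta=M\delta/(\bar D+M\delta)$, which does not depend on $B$. By (11), $\theta^E\to\theta$ and $\hat\beta\to\beta$ in probability. Since $\hat\theta\in[0,1]$, we get $\mathbb E\hat\theta\to\theta$.

Put $\Psi=\frac1M\sum_k\psi_k$, which is $O_P(N^{-1/2})$ by (10). Decompose

$$\frac{\bar f(v_k)}{d(v_k)}=\psi_k+\bar F_k\Big(\frac1{d(v_k)}-\frac N{D_k}\Big)+\bar F_k\frac N{D_k}.$$

By (10), the middle terms average to $O_P(1/N)$. The last terms average to $Y/\bar d+O_P(1/N)$. Dividing by $\frac1M\sum_k1/d(v_k)\to1/\bar d$, we obtain $\theta^E-\theta=\bar d\Psi+Y+o_P(N^{-1/2})$. By (4),

$$\hat\theta-F_0=\beta\,(\bar d\Psi+Y-\bar F_0)+o_P(N^{-1/2}). \tag{12}$$

Now consider (8). The coefficients $\beta_k$ and $D_0(\beta_0+\beta_k)/(D_0+D_k)$ are bounded and tend to $\beta$ in $L^2$, uniformly in $k$. By Cauchy–Schwarz, the first terms of (8) average to $\beta(Y-\bar F_0)+o_P(N^{-1/2})$. By (10) with $X_k=(\beta_k-\beta)\psi_k$, the second terms average to $\beta\bar d\Psi+o_P(N^{-1/2})$. So $\hat\theta^u-F_0$ also has the expansion (12). ∎

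*Proof of Theorem 4.5(iii).* Positive solutions of (3) correspond to positive roots $x$ of

$$\sum_i\frac{(n_i+m_i)a_i}{Nx+Ma_i}=1 .$$

The left side decreases strictly from $B/M>1$ to $0$, so there is exactly one root. Clearing denominators in (3) and summing gives $N\sum_i\theta_i^\star+M=B$. Hence $\sum_i\theta_i^\star=1$.

Let $\theta_i$ be the frequency of label $i$, and $\delta^{(i)}$ the average of $d$ over its nodes. By (11), all $m_i$ are positive with probability tending to one, and in probability

$$a_i\to\delta^{(i)},\qquad\frac{n_i+m_i}B\to\theta_i\Big(\alpha+(1-\alpha)\frac{\delta^{(i)}}{\bar d}\Big).$$

The limiting left side is strictly decreasing in $x$. At $x=\bar d$ it equals $\sum_i\theta_i\delta^{(i)}/\bar d=1$. Therefore $x\to\bar d$, and (3) gives $\theta_i^\star\to\theta_i$. ∎

## Appendix C. The Lower Bound

Let $\epsilon=\frac16\min(1,(p\Lambda)^{-1/2})$. We compare the label frequencies $\theta_0=(1-\epsilon)p$ and $\theta_1=p$. We may assume both are rational, since the final constant leaves room for approximation.

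We construct two families of random graphs, with random node identifiers and randomly ordered neighbor lists. In both, $|V|\to\infty$ along suitable multiples while all other parameters stay fixed. We use the bound $(x-y)^2/(y(1-y))$ on the Kullback–Leibler divergence of Bernoulli$(x)$ from Bernoulli$(y)$.

**First family.** Take disjoint copies of $K_{a,\kappa}$, labeling the $a$ nodes of degree $\kappa$ in each. Fill the rest of the graph with unlabeled isolated edges. The average degree is at most $2\theta\kappa+1\le d_0$. Orienting edges away from unlabeled nodes gives out-degrees at most $a$. So the graph lies in $\mathcal G$.

With probability tending to one, the uniform queries land in distinct components. Even if we reveal these components entirely, each query gives only a Bernoulli observation with mean $\theta(1+\kappa/a)\le1/2$. The divergence between the two limiting experiments is therefore at most

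$$2\epsilon^2p\,(N+\kappa N/a).$$

**Second family.** Give each labeled node $\kappa$ half-edges, and each unlabeled node $\nu=\lceil d_0/2\rceil$ half-edges. Put

$$q=\frac{\theta\kappa}{(1-\theta)\nu}\le\frac23 .$$

Match the labeled half-edges to uniformly chosen unlabeled ones, and pair the remaining half-edges uniformly.

To obtain a simple graph, pass to a cyclic cover. Let $r=\max(\kappa,\nu)$, and replace each node by copies indexed by $\mathbb Z_{2r+1}$. Replace each edge $uv$ by the edges joining $(u,j)$ to $(v,j+s)$, for a shift $s\in\{1,\dots,r\}$. Give distinct shifts to parallel edges and to loops at the same node. This preserves the degrees and $\theta$.

The average degree is at most $d_0/4+\nu\le d_0$. Every edge has an unlabeled endpoint, of degree $\nu\le a$, and we orient it away from such an endpoint. So this graph also lies in $\mathcal G$.

The crawler exposes a bounded number of half-edges. With probability tending to one, it never meets a node of the underlying multigraph along two different routes. Its answers then converge in total variation to the following independent draws:

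- a uniformly drawn node is labeled with probability $\theta$;
- a new neighbor of a labeled node is unlabeled;
- a new neighbor of an unlabeled node is labeled with probability $q$.

Let $q_0,q_1$ be the values of $q$ at $\theta_0,\theta_1$. Then $q_1-q_0=\epsilon q_1/(1-\theta_0)\le\frac43\epsilon q_1$ and $q_1\le\frac83p\kappa/d_0$. A uniform query contributes divergence at most $\frac43\epsilon^2p$. A neighbor query contributes at most $\frac{16}3\epsilon^2q_1\le15\epsilon^2p\kappa/d_0$. By the chain rule, for any adaptive strategy the total is at most

$$15\epsilon^2p\,(N+\kappa M/d_0).$$

**Conclusion of the proof.** In one of the two families, the divergence is at most $15\epsilon^2p\Lambda<1/2$. By Pinsker's inequality, the total variation distance between the two limiting experiments is at most $1/2$. For any estimate $S$,

$$\mathbb E_0|S-\theta_0|+\mathbb E_1|S-\theta_1|\ge(\theta_1-\theta_0)\Big(\frac12-o(1)\Big).$$

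So under one hypothesis, and hence on some graph in $\mathcal G$, the error is at least

$$\Big(\frac14-o(1)\Big)\epsilon p=\Big(\frac1{24}-o(1)\Big)\min\big(p,\sqrt{p/\Lambda}\big).$$

Taking $|V|$ large proves Theorem 5.3. ∎
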